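\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\algo}{\texttt{KSRL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{Kernelized Stein Coresets for Model-Based Reinforcement Learning:\\
A Counterexample and a Short Proof of a Corrected Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algo{} is a posterior sampling method for model-based reinforcement learning that thins its data using the kernelized Stein discrepancy (KSD). \citet{ksrl} claim that its Bayesian regret is $\mathcal O(dH^{1+\alpha/2}T^{1-\alpha/2})$ for smooth models. We do not prove this theorem at full strength, because it is false. We (i) give a smooth two-parameter prior under which every learner has regret $\Omega(T/\log^2T)$; (ii) prove the claimed rate under explicit additional hypotheses, the main one being that the retained data identify the model; and (iii) specialize the result to a family of mixture models, where a change to the thinning rule removes the need for identification. The proof of (ii) takes about a page. It combines Pinsker's inequality, one variance identity and a telescoping sum.
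\end{abstract}

\section{Introduction}

Posterior sampling for reinforcement learning (PSRL) draws a model from the current posterior and follows the optimal policy of that model for one episode. Its Bayesian regret has been bounded for tabular problems \citep{osband13}, for classes of bounded eluder dimension \citep{osband14}, and for linear or Gaussian process dynamics \citep{fan,flynn}. Each of these results limits the complexity of the model class, and each conditions on all past data.

\citet{ksrl} set out to remove both features. Their algorithm, \algo, discards past transitions by the KSD thinning rule of \citet{hawkins}. Their main theorem asserts that smoothness alone gives, for each $\alpha\in(0,1]$,
\begin{equation}\label{claim}
\E[\Reg_T]=\mathcal O\big(dH^{1+\alpha/2}T^{1-\alpha/2}\big)
\quad\text{with coreset size}\quad \widetilde\Omega\big(\sqrt{T^{1+\alpha}}\big).
\end{equation}
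Here $d$ is the dimension of a transition, $H$ is the episode length and $T$ is the number of steps. The argument first bounds total variation by KSD. It then bounds the KSD of the thinned data through batch selection, truncation and exponential moments, adapting \citet{chen} and \citet{hawkins}. A later paper develops related ideas for tabular problems \citep{steering}. We know of no earlier simplification or correction of the proof of \eqref{claim}. This leads to the question:

\begin{center}
\emph{When is the trade-off \eqref{claim} true, and how little is needed to prove it?}
\end{center}

Some restriction is to be expected, since worst-case lower bounds for smooth bandits already exceed $\sqrt T$ \citep{kleinberg,grant}. We find that the regret bound in \eqref{claim} fails for every $\alpha$, even if its constant may depend on the prior. Once the missing hypotheses are supplied, the proof becomes elementary. Table~\ref{tab} summarizes the results. Our contributions are to:
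\begin{list}{$\rhd$}{\leftmargin=0.25in \itemsep=0pt}
\item refute the regret bound in \eqref{claim} for all learners at once, so that the refutation does not depend on how \algo{} is implemented (Theorem~\ref{thm:false});
\item prove the KSD rate of the thinned data directly from a second moment bound (Lemma~\ref{lem:ksd}), and deduce a corrected theorem with the original budget, growth function and exponents (Theorem~\ref{thm:main});
\item apply it to tilted Gaussian mixtures (Corollary~\ref{cor}), and show that keeping a random subset of episodes gives a bound for these models with no identification hypothesis (Theorem~\ref{thm:archive}).
\end{list}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Setting & Reference & Bayes regret & Coreset size\\ \hline\hline
Smooth & Claim \eqref{claim} & $\mathcal O(dH^2K^{1-\alpha/2})$ (false) & $\ge K^{(1+\alpha)/2}$\\ \hline
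Smooth, one fixed prior & Theorem~\ref{thm:false} & $\Omega(T/\log^2T)$ & any\\ \hline
Assumptions \ref{a:moment}--\ref{a:ident} & Theorem~\ref{thm:main} & $\mathcal O(\Lambda\sqrt{B+4}\,H^2K^{1-\alpha/2})$ & $\ge K^{(1+\alpha)/2}$\\ \hline
Mixtures, random archive & Theorem~\ref{thm:archive} & $\widetilde{\mathcal O}(H^2K^{(3-\alpha)/4})$ & $K^{(1+\alpha)/2}$ on average\\ \hline
\end{tabular}
\caption{The claim and our results, for $K=T/H$ episodes. Note that $H^2K^{1-\alpha/2}=H^{1+\alpha/2}T^{1-\alpha/2}$. The last row suppresses the dependence on the dimensions and the prior.}
\label{tab}
\end{table}

\section{Problem Formulation}

We consider episodic Markov decision processes (MDPs) with states in $\R^{d_s}$, actions in a subset of $\R^{d_a}$, horizon $H$ and a known initial distribution. Put $d=2d_s+d_a$. At a state-action pair $x=(s,a)$ the learner observes an \emph{outcome} $y=(r,s')\in\R^q$, made up of the reward and the next state. If the reward function is known, we take $y=s'$. In both cases $q\le d$. A \emph{particle} is a pair $h=(x,y)$, and a \emph{dictionary} is a finite multiset of particles.

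Each model $M$ in the class under consideration has a positive outcome density $p_M(y|x)$ that is continuously differentiable in $y$, and a mean reward with $|\bar r_M(x)|\le R$. We write $J_M(\mu)$ for the expected return of policy $\mu$ over one episode. As usual, we suppose that an optimal policy $\mu^M$ can be chosen measurably. We compare models by
\[
\delta(M,M')=\sup_x\sqrt{2\,\KL\big(p_M(\cdot|x)\,\|\,p_{M'}(\cdot|x)\big)}+\frac1R\sup_x|\bar r_M(x)-\bar r_{M'}(x)|.
\]

\textbf{Bayes Regret:} The true model $M^*$ is drawn from a prior. After one initial episode, the learner plays policies $\mu^1,\dots,\mu^K$ for $T=KH$ steps in total. We study $\E[\Reg_T]$, where
\[
\Reg_T=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=J_{M^*}(\mu^{M^*})-J_{M^*}(\mu^k).
\]

\section{Proposed Approach}

\subsection{KSD as the Norm of an Average}

Let $\kappa$ be a bounded positive semidefinite kernel on particles, twice continuously differentiable in the outcome variables, with separable reproducing kernel Hilbert space $\mathcal H$. The score and the Stein feature of a model $M$ are
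\[
\sigma_M(h)=\nabla_y\log p_M(y|x),\qquad
\xi_M(h)=\sigma_M(h)\,\kappa(h,\cdot)+\nabla_y\kappa(h,\cdot)\in\mathcal H^q.
\]
The inner product $\langle\xi_M(h),\xi_M(h')\rangle$ is the Stein kernel \citep{liu,chwialkowski}. The usual double sum for the KSD is therefore equivalent to
\begin{equation}\label{ksd}
\KSD_M(\D)=\Big\|\frac1{|\D|}\sum_{h\in\D}\xi_M(h)\Big\|.
\end{equation}
We abbreviate $\KSD_{M^*}$ to $\KSD_*$.

We differentiate in $y$ only, as in the conditional KSD of \citet{jitkrittum}. \citet{ksrl} write derivatives in all coordinates and identify the joint score with the conditional score. That identification is valid for the $y$-derivatives but not for the others, since the law of $x$ depends on the policy. Our counterexample covers both conventions.

\textbf{KSD Thinning:} Fix $\alpha\in(0,1]$. The growth function and the budget in \eqref{claim} are
\[
f(k)=\sqrt{k^{1+\alpha}\log k},\qquad \epsilon_k=\frac{\log k}{f(k)^2}=k^{-1-\alpha}\quad(\text{with }\epsilon_1=1).
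\]
\algo{} starts from the dictionary $\D_1$ of the $H$ particles of the initial episode. In episode $k$ it does the following.
\begin{enumerate}\itemsep=0pt
\item Draw $M^k$ from the posterior given $\D_k$, and play $\mu^k=\mu^{M^k}$.
\item Add the $H$ new particles to $\D_k$, obtaining $\widetilde\D_{k+1}$.
\item Greedily delete particles, obtaining $\D_{k+1}\subseteq\widetilde\D_{k+1}$ with
\begin{equation}\label{thin}
\KSD_*(\D_{k+1})^2\le\KSD_*(\widetilde\D_{k+1})^2+\epsilon_k,
\qquad |\D_{k+1}|\ge\min\{f(k+1),|\widetilde\D_{k+1}|\}.
\end{equation}
\end{enumerate}
As in the original analysis, planning is exact and step 3 uses the true score at the observed particles. We use nothing about the deletion rule except \eqref{thin}.

The size constraint in \eqref{thin} follows from the original growth condition $|\D_k|\ge f(k)$. It can always be enforced by stopping the deletions, as \citet{hawkins} do. It implies
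\begin{equation}\label{size}
k^{(1+\alpha)/2}\le|\D_k|\le kH .
\end{equation}
The upper bound is clear. The lower bound follows by induction, because with $\gamma=(1+\alpha)/2$ we have $\lceil f(k)\rceil\ge k^\gamma$ for $k\ge2$, and $k^\gamma+H\ge(k+1)^\gamma$. So for fixed $H$ the coreset size in \eqref{claim} only restates the growth condition. The content of \eqref{claim} is its regret bound.

\section{Bayesian Regret Analysis}

We begin by showing that this bound is false. A \emph{learner} is any randomized rule that chooses actions from the observed history and from the derivatives of $\log p_{M^*}$, in all coordinates, at the observed particles. This includes \algo{} with any kernel, posterior and planner, with true or estimated scores, and whatever its dictionary sizes.

\begin{theorem}[Smoothness Does Not Suffice]\label{thm:false}
Let $\nu\ge0$ and $d_a\ge1$ be integers, and let $d_s=R=1$. There is a prior on a $(d_a+1)$-parameter family of MDPs, not depending on $H$ or $T$, with the following properties.
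\begin{enumerate}\itemsep=0pt
\item[(a)] Outcomes are Gaussian with identity covariance. Their means are $C^\infty$ functions of $x$, and the derivatives of order at most $\nu$ are bounded uniformly over the family.
\item[(b)] The prior density, and its product with the likelihood of any dictionary, are $C^\infty$.
\item[(c)] For every learner and every $T=KH$,
\[
\E[\Reg_T]\ge\frac{T^{1-\nu/d_a}}{8(4e)^\nu(2+\log4T)^2}.
\]
\end{enumerate}
The family can be chosen with known transitions or, if $H\ge2$, with known rewards.
\end{theorem}

The proof is in Appendix~\ref{app:false}. It uses the hidden bump familiar from continuum-armed bandits \citep{kleinberg,grant}, with a random width so that one prior serves for all $T$. With $\nu=0$ and $d_a=1$, the theorem contradicts \eqref{claim} in dimension $d=3$ for every $\alpha\in(0,1]$. With $d_a>2\nu/\alpha$, it shows that uniform bounds on any fixed number of derivatives do not restore the claim.

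One step at which the original proof fails is the bound of total variation by KSD, in Appendix B of \citet{ksrl}. No constant makes that bound true. Let $p$ be the standard normal density, $\xi$ its Stein feature for the Gaussian kernel, and $p_\omega(y)=(1+\frac12\sin\omega y)p(y)$. As $\omega\to\infty$ we have $\|p_\omega-p\|_1\to1/\pi$. But the KSD of $p_\omega$ from $p$ is $\frac12\|\int\xi(y)\sin(\omega y)p(y)\,dy\|$, which tends to $0$ by the Riemann--Lebesgue lemma.

We now state hypotheses under which the rate does hold.

\begin{assumption}[Second moment]\label{a:moment}
$\int\|\xi_M(x,y)\|^2p_M(y|x)\,dy\le B$ for all $M$ and $x$.
\end{assumption}

\begin{assumption}[Exact posterior]\label{a:post}
$M^k$ is drawn from the conditional law of $M^*$ given $\D_k$.
\end{assumption}

\begin{assumption}[Identification]\label{a:ident}
There are random variables $\Lambda_k\ge0$ with $\E[\Lambda_k^2]\le\Lambda^2$ such that, almost surely, all models $M,M'$ satisfy
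\[
\delta(M,M')\le\Lambda_k\big(\KSD_M(\D_k)+\KSD_{M'}(\D_k)\big).
\]
\end{assumption}

The first two have counterparts in the original proof. Assumption~\ref{a:moment} takes the place of an exponential moment assumed there. Assumption~\ref{a:post} is what that proof relies on when it sets the first term of its regret decomposition to zero. Since thinning looks at the outcomes, this conditional law need not be proportional to prior times likelihood.

Assumption~\ref{a:ident} is a new and substantial restriction. It says that two models which both fit the dictionary are close at every state-action pair. It cannot simply be dropped. With the Gaussian kernel, the family in Theorem~\ref{thm:false} satisfies Assumption~\ref{a:moment}, and the lower bound covers learners that satisfy Assumption~\ref{a:post}.

The upper bound rests on two lemmas. The first is a standard simulation bound.

\begin{lemma}[Regret of One Episode]\label{lem:value}
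If $\mu^k=\mu^{M^k}$, then $\Delta_k\le2RH^{3/2}\,\delta(M^*,M^k)$.
\end{lemma}

The proof is in Appendix~\ref{app:value}. The second lemma carries the main simplification.

\begin{lemma}[KSD of the Thinned Dictionary]\label{lem:ksd}
Under Assumption~\ref{a:moment} and \eqref{thin}, however the policies are chosen,
\[
\E\big[\KSD_*(\D_k)^2\big]\le(HB+4)\,k^{-\alpha}\qquad\text{for all }k\ge1.
\]
\end{lemma}

The proof is in Appendix~\ref{app:ksd}. The Stein features of a new episode have mean zero given the past, no matter how the past was thinned. The cross term in the square of \eqref{ksd} therefore vanishes in expectation, and no selection or truncation is needed to control it. The same martingale property underlies the sequential tests of \citet{martinez}. The weights $k^2$ with which we sum the budgets are those of \citet{hawkins} and \citet{ksrl}.

\begin{theorem}[Corrected Trade-off]\label{thm:main}
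Under Assumptions~\ref{a:moment}--\ref{a:ident}, for every $\alpha\in(0,1]$, \algo{} satisfies
\[
\E[\Reg_T]\le8R\Lambda\sqrt{B+4}\;H^{1+\alpha/2}\,T^{1-\alpha/2}
\qquad\text{and}\qquad|\D_K|\ge\sqrt{(T/H)^{1+\alpha}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. By the posterior sampling identity \citep{osband13}, the sampled model fits the dictionary as well as the true model does. Lemma~\ref{lem:ksd} thus controls both, and Assumption~\ref{a:ident} makes them close.

\textbf{Remark 1 (The role of the dimension):} For $\kappa(h,h')=e^{-|h-h'|^2/2}$ or $(1+|h-h'|^2)^{-1/2}$ we have $\|\xi_M\|^2=|\sigma_M|^2+q$. Bounded Fisher information per coordinate thus gives $B=\mathcal O(d)$. Theorem~\ref{thm:main} then yields \eqref{claim} whenever $\Lambda=\mathcal O(\sqrt d)$, with no logarithmic factor and no hidden dependence on $H$.

\textbf{Remark 2 (The score oracle):} Theorem~\ref{thm:main} inherits from \algo{} the use of the true score in \eqref{thin}. This is a strong oracle. We prove no upper bound for thinning with an estimated score. Theorem~\ref{thm:archive} below needs no oracle.

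\section{Examples}

\textbf{Tilted Mixtures.} Suppose the rewards are known. Let $p_0(\cdot|x)$ be a known finite mixture of Gaussians $\N(g_j(x),I)$. Its weights and centers may be any measurable functions of $x$, provided that for each $x$ the centers are within distance $L$ of one another. Let $\psi(x)\in\R^m$ be a known feature map with $|\psi|\le1$. For $\Theta\in\R^{d_s\times m}$ define
\begin{equation}\label{family}
p_\Theta(y|x)\propto p_0(y|x)\exp\big(y^\top\Theta\psi(x)\big),\qquad\text{and put } v=1+L^2 .
\end{equation}
This is an exponential family model of the kind studied by \citet{chowdhury} and \citet{li}. With one component it is the regression model $s'\sim\N(g_1(x)+\Theta\psi(x),I)$. We use the kernel $\kappa(h,h')=\psi(x)^\top\psi(x')+e^{-|h-h'|^2/2}$, and write $\lambda_k$ for the least eigenvalue of $\Sigma_k=|\D_k|^{-1}\sum_{h\in\D_k}\psi(x)\psi(x)^\top$.

\begin{corollary}\label{cor}
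In the family \eqref{family}, suppose $m\le d$ and $\E[\lambda_k^{-2}]\le\lambda^{-2}$ for all $k$. Then \algo{} satisfies
\[
\E[\Reg_T]\le12R\sqrt v\,\lambda^{-1}\,dH^{1+\alpha/2}T^{1-\alpha/2}
\]
in each of the following cases:
\begin{enumerate}\itemsep=0pt
\item[(a)] the prior is arbitrary and Assumption~\ref{a:post} holds;
\item[(b)] there is one component, the entries of $\Theta^*$ are independent standard normal, and $\Theta^k$ is drawn by ordinary Bayesian linear regression on $\D_k$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. If $\psi\equiv1$, then $\lambda_k=1$ for every dictionary, and no condition on the run remains. In general the condition on $\lambda_k$ asks the retained data to excite all feature directions. We do not know whether greedy KSD thinning attains \eqref{claim} in this family without such a condition.

\textbf{Removing the Identification Hypothesis.} A different retention rule avoids the condition. After each episode $1,\dots,K$, toss an independent coin with success probability $\tau\in(0,1]$. On success, copy the episode to an \emph{archive} that is never thinned. Draw $M^k$ from the conditional law of $M^*$ given the archive and, optionally, any other past data, such as a KSD-thinned dictionary. Then play $\mu^{M^k}$.

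\begin{theorem}[Random Archive]\label{thm:archive}
In the family \eqref{family}, with any prior, put $\ell=m\log(1+K)$ and $\beta=H\,\E\|\Theta^*\|_F^2+d_s\ell$. The rule above satisfies
\[
\E[\Reg_T]\le RH\sqrt{8v\beta\ell K/\tau}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:archive}. With $\tau=K^{(\alpha-1)/2}/H$ the archive holds $K^{(1+\alpha)/2}$ particles on average. For a fixed family and a prior with finite second moment, the regret is then $\mathcal O(H^2K^{(3-\alpha)/4}\log(1+K))$. As a function of $K$, this is of smaller order than \eqref{claim} when $\alpha<1$, and within a logarithm of it when $\alpha=1$.

If only the archive is used, the policies depend on $M^*$ only through the archive. The posterior is then the ordinary one, and the true score is never needed. We do not claim that this memory bound is optimal. For optimistic algorithms, more economical sub-sampling is known \citep{kong}.

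\section{Conclusions}

The regret bound claimed for \algo{} does not follow from smoothness, and no other algorithm attains it in that generality. The decay of the conditional KSD under thinning is true, and follows from a variance computation. It gives the claimed regret rate when the posterior is exact and the retained data identify the model.

\appendix
\section*{\centering Appendix}

\section{Background}\label{app:back}

Throughout, $\F_k$ is the $\sigma$-field generated by $M^*$ and by everything that happens before episode $k$ starts, including the draw of $M^k$. We use Pinsker's inequality, $\|Q-Q'\|_1\le\sqrt{2\,\KL(Q\|Q')}$, and the chain rule for $\KL$.

\textbf{Stein's identity.} Under Assumption~\ref{a:moment},
\begin{equation}\label{stein}
\int\xi_M(x,y)\,p_M(y|x)\,dy=0\qquad\text{for all }M\text{ and }x.
\end{equation}
To see this, pair the $j$th component of the integrand with any $g\in\mathcal H$. By the reproducing property the result is $\partial_{y_j}(g\,p_M)$, which is integrable by Assumption~\ref{a:moment}. The function $g\,p_M$ is also integrable, because $g$ is bounded. An integrable partial derivative of an integrable $C^1$ function on $\R^q$ has integral zero.

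\section{Proof of Theorem \ref{thm:false}}\label{app:false}

\begin{proof}
\textbf{The family.} The action space is $\R^{d_a}$ and the initial state is standard normal. Fix a $C^\infty$ function $b:\R^{d_a}\to[0,1]$, supported in $[-1,1]^{d_a}$, with $b(0)=1$. The parameter is $\theta=(c,z)\in\R^{d_a}\times(0,\infty)$. Under the prior, $c$ is standard normal and $z$ is independent of $c$ with density $(1+z)^{-2}$. Put
\[
w=e^{-z},\qquad g_\theta(a)=w^\nu\,b\big((a-c)/w\big).
\]
For known transitions, let $(r,s')\sim\N((g_\theta(a),0),I)$. For known rewards, let $r=\sin s$ and $s'\sim\N(g_\theta(a),1)$. Since $w<1$ and $g_\theta(a)$ is $C^\infty$ in $(\theta,a)$, properties (a) and (b) hold.

In both versions it is optimal always to play $c$, and the expected regret is the expected sum of nonnegative gaps, one for each action played. In the first version the gap of $a$ is $w^\nu-g_\theta(a)$. In the second, $\E[\sin s'\mid\theta,a]=e^{-1/2}\sin g_\theta(a)$, so each of the first $H-1$ actions of an episode has gap $e^{-1/2}(\sin w^\nu-\sin g_\theta(a))$.

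Call a run a \emph{miss} if none of its actions, including those of the initial episode, lies in the cube $C_\theta=c+[-w,w]^{d_a}$. On a miss the gaps sum to at least $Tw^\nu/4$. For the second version, this uses $K(H-1)\ge T/2$ and $e^{-1/2}\sin u\ge u/2$ on $[0,1]$.

\textbf{The probability of a miss.} Run the learner also on the model with $g\equiv0$, using the same internal randomness and the same Gaussian noise. This reference run is independent of $\theta$ and has $(K+1)H\le2T$ actions. On the open set $\{a\notin C_\theta\}$, the two models have the same density and hence the same derivatives. By induction on the steps, the true run coincides with the reference run whenever the latter avoids $C_\theta$.

Let $t=(\log4T)/d_a$, and condition on the reference run and on a value $z\in(t,t+1]$. A given action lies in $C_\theta$ with probability at most $(2w/\sqrt{2\pi})^{d_a}\le w^{d_a}\le1/(4T)$. By the union bound, the true run is a miss with conditional probability at least $1/2$. Also $w^\nu\ge e^{-\nu(t+1)}$. Since $\Pr(t<z\le t+1)=1/((1+t)(2+t))$, we obtain
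\[
\E[\Reg_T]\ge\frac1{(2+t)^2}\cdot\frac12\cdot\frac{Te^{-\nu(t+1)}}4
\ge\frac{T^{1-\nu/d_a}}{8(4e)^\nu(2+\log4T)^2}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:value}}\label{app:value}

\begin{proof}
Fix a policy $\mu$, and let $Q,Q'$ be the laws of its trajectory in the models $M,M'$. The function $\sum_{i\le H}\bar r_M(x_i)$ is bounded by $RH$ in absolute value. Pinsker's inequality and the chain rule give
\begin{equation}\label{sim}
|J_M(\mu)-J_{M'}(\mu)|\le RH\Big(2\,\E_Q\sum_{i=1}^H\KL\big(p_M(\cdot|x_i)\,\|\,p_{M'}(\cdot|x_i)\big)\Big)^{1/2}+H\sup_x|\bar r_M-\bar r_{M'}|.
\end{equation}
The right side is at most $RH^{3/2}\delta(M,M')$. Since $\mu^k$ is optimal for $M^k$,
\[
\Delta_k\le\big[J_{M^*}(\mu^{M^*})-J_{M^k}(\mu^{M^*})\big]+\big[J_{M^k}(\mu^k)-J_{M^*}(\mu^k)\big]\le2RH^{3/2}\delta(M^*,M^k).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:ksd}}\label{app:ksd}

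\begin{proof}
Put $e_k=\E[\KSD_*(\D_k)^2]$. Let $X$ be the sum of $\xi_{M^*}(h)$ over the $H$ particles of episode $k$. By \eqref{stein} its terms are martingale differences, so $\E[X|\F_k]=0$ and $\E[\|X\|^2|\F_k]\le HB$. The same argument for the initial episode gives $e_1\le B/H$.

The dictionary $\D_k$ and its size $n$ are $\F_k$-measurable. Hence \eqref{ksd} gives
\[
\E\big[\KSD_*(\widetilde\D_{k+1})^2\,\big|\,\F_k\big]
=\frac{n^2\,\KSD_*(\D_k)^2+\E[\|X\|^2|\F_k]}{(n+H)^2}.
\]
By \eqref{size}, we have $n/(n+H)\le k/(k+1)$ and $(n+H)^2\ge|\D_{k+1}|^2\ge(k+1)^{1+\alpha}$. Thinning adds at most $\epsilon_k\le4(k+1)^{-1-\alpha}$. Therefore
\[
(k+1)^2e_{k+1}\le k^2e_k+(HB+4)(k+1)^{1-\alpha}.
\]
Summing gives $k^2e_k\le(HB+4)\sum_{j\le k}j^{1-\alpha}\le(HB+4)k^{2-\alpha}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
By Assumption~\ref{a:post}, the pairs $(M^k,\D_k)$ and $(M^*,\D_k)$ have the same law. So the bound of Lemma~\ref{lem:ksd} also holds for $\KSD_{M^k}(\D_k)$. Lemma~\ref{lem:value}, Assumption~\ref{a:ident} and the Cauchy--Schwarz inequality give
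\[
\E[\Delta_k]\le2RH^{3/2}\,\E\big[\Lambda_k\big(\KSD_*(\D_k)+\KSD_{M^k}(\D_k)\big)\big]
\le4R\Lambda\sqrt{B+4}\;H^2k^{-\alpha/2}.
\]
Now use $\sum_{k\le K}k^{-\alpha/2}\le2K^{1-\alpha/2}$ and $K=T/H$. The size bound is \eqref{size}.
\end{proof}

\section{Proof of Corollary \ref{cor}}\label{app:cor}

We first record two facts about the family \eqref{family}. Tilting $p_0(\cdot|x)$ by $e^{y^\top\eta}$ shifts every center by $\eta$ and changes the weights. Every tilt therefore has covariance at most $vI$. This covariance is the Hessian of the log-normalizer in $\eta$, and the $\KL$ divergence between two tilts is the remainder in its first-order Taylor expansion. Hence
\begin{equation}\label{kl}
2\,\KL\big(p_\Theta(\cdot|x)\,\|\,p_{\Theta'}(\cdot|x)\big)\le v\,|(\Theta-\Theta')\psi(x)|^2,
\qquad\text{so}\quad\delta(\Theta,\Theta')\le\sqrt v\,\|\Theta-\Theta'\|_F .
\end{equation}
Next, write $y\sim p_\Theta(\cdot|x)$ as a random center plus a standard normal vector $\zeta$. Differentiating the mixture density gives $\sigma_\Theta=-\E[\zeta|y]$. Together with \eqref{family}, this shows that under $p_\Theta(\cdot|x)$,
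\begin{equation}\label{score}
\sigma_\Theta=\nabla_y\log p_0+\Theta\psi(x),\qquad\E[\sigma_\Theta]=0,\qquad\E|\sigma_\Theta|^2\le d_s.
\end{equation}

\begin{proof}[Proof of the corollary]
For the chosen kernel $\|\xi_\Theta\|^2\le2|\sigma_\Theta|^2+d_s$. So Assumption~\ref{a:moment} holds with $B=3d_s$, and $B+4\le d^2$. The squared KSD is additive in $\kappa$. Keeping only the part that comes from $\psi(x)^\top\psi(x')$ gives
\begin{equation}\label{linear}
\KSD_\Theta(\D_k)\ge\|U_\Theta\|_F,\qquad U_\Theta=\frac1n\sum_{h\in\D_k}\sigma_\Theta(h)\psi(x)^\top,\quad n=|\D_k|.
\end{equation}

(a) By \eqref{score}, $U_\Theta-U_{\Theta'}=(\Theta-\Theta')\Sigma_k$. Hence $\lambda_k\|\Theta-\Theta'\|_F\le\KSD_\Theta(\D_k)+\KSD_{\Theta'}(\D_k)$. By \eqref{kl}, Assumption~\ref{a:ident} holds with $\Lambda_k=\sqrt v/\lambda_k$. Now apply Theorem~\ref{thm:main}.

(b) Put $V=I+n\Sigma_k$. The regression sample is $\Theta^k=\sum_{h\in\D_k}(y-g_1(x))\psi(x)^\top V^{-1}+GV^{-1/2}$, where $G$ has independent standard normal entries. Since $y-g_1(x)=\Theta^*\psi(x)-\sigma_{\Theta^*}(h)$,
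\[
\Theta^k-\Theta^*=-nU_{\Theta^*}V^{-1}-\Theta^*V^{-1}+GV^{-1/2}.
\]
We have $V\succeq\max\{1,n\lambda_k\}I$, $\lambda_k\le1$ and $n\ge k^\alpha$. So \eqref{linear} gives
\[
\|\Theta^k-\Theta^*\|_F\le\lambda_k^{-1}\Big(\KSD_*(\D_k)+k^{-\alpha/2}\big(\|\Theta^*\|_F+\|G\|_F\big)\Big).
\]
Here $\E\|\Theta^*\|_F^2=\E\|G\|_F^2=d_sm\le d^2$. By Lemma~\ref{lem:ksd} and Cauchy--Schwarz, the right side has mean at most $3\lambda^{-1}d\sqrt H\,k^{-\alpha/2}$. Apply \eqref{kl} and Lemma~\ref{lem:value}, and sum over $k$.
\end{proof}

\section{Proof of Theorem \ref{thm:archive}}\label{app:archive}

We use the score matching estimator of \citet{li} and the standard determinant arguments for adaptive least squares \citep{lai,abbasi}.

\begin{proof}
Assume $\beta<\infty$. With sums taken over the archive before episode $k$, define
\[
V_k=HI+\sum\psi\psi^\top,\qquad
\widehat\Theta_k=-\sum(\nabla_y\log p_0)\psi^\top V_k^{-1},\qquad
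W_k=H\Theta^*+\sum\sigma_{\Theta^*}\psi^\top.
\]
By \eqref{score}, $W_k=(\Theta^*-\widehat\Theta_k)V_k$. For $k\le K+1$ we have $V_k\preceq H(1+K)I$, so $\log\det(V_k/H)\le\ell$.

\textbf{Estimation error.} Each coin is independent of everything up to the end of its episode, so we may condition on it in advance. Add the archived particles one at a time, passing from $(V,W)$ to $V'=V+\psi\psi^\top$ and $W'=W+\sigma_{\Theta^*}\psi^\top$. Given $\Theta^*$ and everything that precedes the new outcome, \eqref{score} shows that $\|W'V'^{-1/2}\|_F^2$ has conditional mean at most
\[
\|WV'^{-1/2}\|_F^2+d_s\,\psi^\top V'^{-1}\psi\le\|WV^{-1/2}\|_F^2+d_s\log\frac{\det V'}{\det V}.
\]
The inequality uses $V'\succeq V$ and $\psi^\top V'^{-1}\psi=1-\det V/\det V'$. The initial value of $\|WV^{-1/2}\|_F^2$ is $H\|\Theta^*\|_F^2$. Summing gives $\E\|(\Theta^*-\widehat\Theta_k)V_k^{1/2}\|_F^2\le\beta$.

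Given the archive, $\Theta^k$ and $\Theta^*$ have the same law, so the same bound holds for $\Theta^k$. Thus $Z_k=\|(\Theta^k-\Theta^*)V_k^{1/2}\|_F$ satisfies $\E[Z_k^2]\le4\beta$.

\textbf{Visited features.} Let $u_k=\sum_{i\le H}\psi(x_{k,i})^\top V_k^{-1}\psi(x_{k,i})$, where the $x_{k,i}$ are the state-action pairs of episode $k$. Then $u_k\le1$. If episode $k$ is archived, then $\log(\det V_{k+1}/\det V_k)\ge\log(1+u_k)\ge u_k/2$. Its coin is independent of $u_k$, so $\tau\sum_k\E[u_k]\le2\ell$.

\textbf{Regret.} Since $M^k$ and $M^*$ have the same law, $\E[\Delta_k]=\E[J_{M^k}(\mu^k)-J_{M^*}(\mu^k)]$. Apply \eqref{sim} with $M=M^*$ and $M'=M^k$, and then \eqref{kl}. This gives
\[
\E[\Delta_k]\le RH\sqrt v\;\E\Big[Z_k\sqrt{\E[u_k|\F_k]}\Big]\le RH\sqrt{4v\beta\,\E[u_k]}.
\]
Summing over $k$ with Cauchy--Schwarz yields $\E[\Reg_T]\le RH\sqrt{4v\beta K\cdot2\ell/\tau}$.
\end{proof}

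\end{document}
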